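# On the possible rates of stabilization of matrix products with alternating factors from two sets of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the products $A_nB_n\cdots A_1B_1$, let the factors $A_i\in\mathscr A$ form a stationary random sequence, and let the factors $B_i\in\mathscr B$ be chosen to make the products as small as possible. We ask how the best achievable exponential rate can depend on the law of $\{A_i\}$ when $\mathscr A$ and $\mathscr B$ are finite. The functions that occur are exactly the upper semicontinuous affine ones, and all of them occur for $3\times3$ matrices. For example, any prescribed ergodic process can be the only one that cannot be stabilized. The finite-valued functions obtained from rational matrices are exactly those that are also upper semicomputable. The entropy of the process is one of them.

## 1. Introduction

Let $\mathscr A=\{A(1),\dots,A(m)\}$, $m\ge2$, and $\mathscr B$ be finite sets of real matrices of sizes $N\times M$ and $M\times N$. The products
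$$A_nB_n\cdots A_1B_1,\qquad A_i=A(s_i),\quad B_i\in\mathscr B,\tag{1}$$
are the transition matrices of the switching system $x(n)=A_nB_nx(n-1)$, where $\{s_n\}$ is a disturbance and $\{B_n\}$ is a control. As in Kozyakin's notion of path-dependent stabilizability [1], the control may depend on the whole disturbance.

Kozyakin proved that if every disturbance admits a control driving (1) to zero, then this can be done at a uniform exponential rate. The worst-case rate, the lower minimax joint spectral radius, was introduced in [2]. Boundedness of the products is studied in [3, 4].

These results treat all disturbances at once. When only some disturbances can be suppressed, one would like to know which ones, and how fast. We therefore ask: *how can the best rate of stabilization depend on the statistical law of the disturbance?*

Without control, that is, for $\mathscr B=\{I\}$, the rate is the top Lyapunov exponent, and it is subject to strong restrictions. By the Berger–Wang theorem [5], its maximum is approached along periodic disturbances, although it need not be attained on them [6]. For invertible matrices and independent disturbances with positive probabilities, it is analytic in the probabilities wherever it is simple [7].

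The proof in [1], by contrast, uses only compactness and the submultiplicativity of the norm. We show that in the presence of a control, submultiplicativity is the only source of restrictions on the rate.

The closest results in spirit known to us are realization theorems in dynamics, for entropy functions [8], for maximizing measures of continuous potentials [9], and for entropies of multidimensional shifts of finite type [10]. In [8, 9] one is free to choose an entire dynamical system or continuous function. Here, apart from a scalar factor, only one real parameter will vary.

## 2. Stabilization Exponent

Put $\Sigma=\{1,\dots,m\}$. Let $\sigma$ be the shift on $\Sigma^{\mathbb N}$, and let $\mathscr P$ be the compact convex set of $\sigma$-invariant probability measures with the weak-$*$ topology. We write $|w|$ for the length of a word $w$ and $\nu[w]$ for the measure of its cylinder. Vectors carry the maximum norm, and matrices the induced norm.

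A function $\varphi$ on nonempty words, with values in $[-\infty,\infty)$, is *subadditive* if $\varphi(ww')\le\varphi(w)+\varphi(w')$. We set it equal to $0$ on the empty word. With the convention $0\cdot(-\infty)=0$, put
$$\Lambda_\varphi(\nu)=\lim_{n\to\infty}\frac1n\sum_{|w|=n}\nu[w]\varphi(w)=\inf_{n}\frac1n\sum_{|w|=n}\nu[w]\varphi(w).\tag{2}$$
The first formula shows that $\Lambda_\varphi$ is affine, and the second that it is upper semicontinuous. The averages in (2) decrease along $n=2^j$, so $\Lambda_\varphi(\nu)$ is the integral of $\Lambda_\varphi$ over the ergodic components of $\nu$.

For ergodic $\nu$, Kingman's theorem gives $\varphi(s_1\dots s_n)/n\to\Lambda_\varphi(\nu)$ almost surely. Consequently, replacing $\varphi$ by the subadditive function
$$\varphi^*(w)=\max\{\varphi(w),-|w|^2\}$$
does not change $\Lambda_\varphi$.

**Definition 1.** The *stabilization exponent* of the pair $(\mathscr A,\mathscr B)$ is $\Lambda=\Lambda_\psi$, where $\psi$ is the subadditive function
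$$\psi(s_1\dots s_n)=\log\min_{B_1,\dots,B_n\in\mathscr B}\|A(s_n)B_n\cdots A(s_1)B_1\|.$$

The name is justified by the following observation.

**Lemma 2.** *If $\nu$ is ergodic, then for $\nu$-almost every disturbance*
$$\inf_{\{B_i\}}\liminf_{n\to\infty}\frac1n\log\|A_nB_n\cdots A_1B_1\|=\inf_{\{B_i\}}\limsup_{n\to\infty}\frac1n\log\|A_nB_n\cdots A_1B_1\|=\Lambda(\nu).$$

*Proof.* The lower bound follows from Kingman's theorem. For the upper bound, fix $k$. The disturbance can be cut into words of length $k$ with $k$ different offsets. By Birkhoff's theorem, the averages of $\psi^*$ over these words converge almost surely for each offset, and the mean of the $k$ limits is $\sum_{|w|=k}\nu[w]\psi^*(w)$. Choose the best offset and an optimal control on each word. The resulting upper limit is at most $\frac1k\sum_{|w|=k}\nu[w]\psi^*(w)$. Now let $k\to\infty$. ∎

Thus an ergodic disturbance can almost surely be suppressed if $\Lambda(\nu)<0$, and almost surely cannot if $\Lambda(\nu)>0$. Our main result describes all possible functions $\Lambda$.

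**Theorem 3.** *A function $F:\mathscr P\to[-\infty,\infty)$ is the stabilization exponent of a pair of finite sets of matrices if and only if it is affine and upper semicontinuous. In that case one can take $N=M=3$ and*
$$A(s)=\begin{pmatrix}1&0&0\\0&1&0\\0&s&1\end{pmatrix}.\tag{3}$$
*Moreover, there is a finite list $\mathscr B_\theta$ of matrices, depending only on $m$ and affinely on a parameter $\theta\in[1,2]$, such that every negative $F$ of this kind is obtained for some $\theta$.*

**Corollary 4.** *Let $\mathscr K\subset\mathscr P$ be a compact set of ergodic measures, and let $F_0:\mathscr K\to[-\infty,\infty)$ be upper semicontinuous. Then there is a pair of finite sets of $3\times3$ matrices with $\Lambda=F_0$ on $\mathscr K$ and $\Lambda=-\infty$ at all other ergodic measures.*

*Proof.* Extend $F_0$ by $-\infty$, and let $F(\nu)$ be its integral over the ergodic decomposition of $\nu$. Then $F$ is affine. The barycenter map is a continuous injection of the compact space of probability measures on $\mathscr K$ into $\mathscr P$, hence a homeomorphism onto a closed set. The function $F$ is upper semicontinuous on this set and equals $-\infty$ outside it. So Theorem 3 applies. ∎

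For example, let $m=2$. There is a system that almost surely cannot be stabilized against tosses of a fair coin, yet can be stabilized at any desired exponential rate against every other ergodic process, including every periodic sequence. Taking for $\mathscr K$ all Bernoulli measures, we see that any open subset of $[0,1]$ can be the set of biases of a coin for which stabilization is almost surely possible.

The first step towards Theorem 3 involves no matrices. Let $\mathscr U(F)$ be the countable set of locally constant functions $u:\Sigma^{\mathbb N}\to\mathbb Q$ such that $\int u\,d\nu>F(\nu)$ for all $\nu\in\mathscr P$.

**Lemma 5.** *Let $F<0$ be affine and upper semicontinuous. Then $F=\Lambda_\varphi$ for a subadditive $\varphi$ satisfying*
$$-|w|^2\le\varphi(w)\le0.\tag{4}$$
*If $\mathscr U(F)$ is recursively enumerable, then $\varphi$ can be chosen as the limit of a nonincreasing computable sequence of rational-valued functions on words.*

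*Proof.* Write $u\prec u'$ if $\int u\,d\nu<\int u'\,d\nu$ for all $\nu\in\mathscr P$, and put $S_nu=\sum_{i<n}u\circ\sigma^i$. Passing to limits of empirical measures shows that, for continuous $u,u'$,
$$u\prec u'\iff S_nu<S_nu'\ \text{ everywhere, for some } n.\tag{5}$$

We first recall a standard separation argument. Let $u,u'\in\mathscr U(F)$ and $a_0>F(\nu_0)$. Take the convex hull of the point $(\nu_0,a_0)$ and the graphs of $\nu\mapsto\int u\,d\nu$ and $\nu\mapsto\int u'\,d\nu$. It is compact and, since $F$ is affine, disjoint from the closed convex set $\{(\nu,a):a\le F(\nu)\}$.

If the latter set is nonempty, the Hahn–Banach theorem separates the two sets with a positive margin. The separating hyperplane is not vertical, because the compact set projects onto all of $\mathscr P$. It is therefore the graph of the integral of a continuous function. Uniform approximation gives $u''\in\mathscr U(F)$ with
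$$u''\prec u,\qquad u''\prec u',\qquad \int u''\,d\nu_0<a_0.$$
If $F\equiv-\infty$, a constant $u''$ does the same.

Enumerate $\mathscr U(F)$ as $\tilde u_1,\tilde u_2,\dots$. Put $u_0=0$, and choose $u_i\in\mathscr U(F)$ with $u_i\prec u_{i-1}$ and $u_i\prec\tilde u_i$. Then $\int u_i\,d\nu$ decreases to $F(\nu)$ for each $\nu$.

For a word $w$, put $u_i(w)=S_{|w|}u_i(w111\dots)$. Since $u_i$ is locally constant, the defect $|u_i(ww')-u_i(w)-u_i(w')|$ is bounded. By (5), $u_i(w)-u_{i-1}(w)$ is bounded above.

We construct subadditive functions $0=\varphi_0\ge\varphi_1\ge\cdots$ such that each $\varphi_i-u_i$ is bounded on words. Given $\varphi_{i-1}$, choose a rational $D\ge0$ that bounds the defect of $u_i$ and satisfies $\varphi_{i-1}\ge u_i-D$. Cut $w$ into nonempty pieces, and charge each piece $w'$ either the old price $\varphi_{i-1}(w')$ or the new price $u_i(w')+3D$. Let $\varphi_i(w)$ be the least total price.

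This function is subadditive, and $\varphi_i\le\min\{\varphi_{i-1},u_i+3D\}$. Adjacent old pieces can be merged without raising the price. If there are $j$ new pieces, there are then at most $j+1$ old pieces and at most $2j$ cuts. Hence
$$\varphi_i(w)\ge u_i(w)-2jD-(j+1)D+3jD=u_i(w)-D,$$
which completes the induction.

The function $\inf_i\varphi_i$ is subadditive. Interchanging the two infima in (2), we find that its exponent is $\inf_i\int u_i\,d\nu=F(\nu)$. Take $\varphi=(\inf_i\varphi_i)^*$.

If $\mathscr U(F)$ is recursively enumerable, the functions $u_i$, together with integers $n$ witnessing (5), can be found by search. The constants $D$ and the functions $\varphi_i$ are computable from these data. ∎

## 3. Matrices of Order Three

Fix a subadditive function $\varphi$ satisfying (4). We shall construct matrices with $\Lambda=\Lambda_\varphi$.

The controller has to demonstrate that the words of some length $k$ occur in the disturbance with given frequencies. It must be able to do this for every $k$, in a fixed dimension and with one matrix per letter. To this end it will turn each word into a prime and multiply these primes together. The product forgets the order of the words but retains their multiplicities. It is then compared with the parameter $\theta$, and the accuracy of the match determines the contraction.

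Several of the devices have a history. Encoding words as numbers in $3\times3$ matrices, with a rank-one equality test, goes back to Paterson [11]. Products are a familiar means of comparing multisets in program checking; see [12]. Contraction through near-alignment with a contracting direction underlies the discontinuity of the lower spectral radius [6, 13].

We use two results from number theory. The first follows from the asymptotic formulas of Bourgain [14] for $g=2$ and Swaenepoel [15] for general $g$.

**Theorem A** (on primes with prescribed digits). *For every $g\ge2$ there is $c_g>0$ such that the following holds for all large $n$. Prescribe at most $c_gn$ digits of an $n$-digit number in base $g$, including a nonzero first digit and a last digit coprime to $g$. Then some $n$-digit prime has these digits.*

**Theorem B** (Ridout's theorem). *Let $\mathscr S$ be a finite set of primes and $\varepsilon>0$. Let $[n]$ denote the largest divisor of $n$ with no prime factor in $\mathscr S$. There is $c>0$ such that all positive integers $n_1\ne n_2$ satisfy*
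$$|n_1-n_2|\ge c\,\frac{\max\{n_1,n_2\}^{1-\varepsilon}}{[n_1][n_2]}.$$

To obtain this form, assume $n_1>n_2$ and apply [16, Theorem 2.3] with the forms $n_1-n_2,\ n_2$ at infinity and $n_1,\ n_2$ at the primes of $\mathscr S$. The finitely many exceptional ratios $n_1/n_2$ are absorbed in $c$.

Fix the constants
$$g=30m,\qquad b=\max\{2,\lceil2/c_g\rceil\},\qquad q=g^b,\qquad L=8b+3,\qquad\gamma=q^{5L}.$$
Choose an integer $k_0\ge12\log\gamma$ so large that, for every $k\ge k_0$, Theorem A allows $k+2$ out of $bk+1$ digits to be prescribed. For each word $w=s_1\dots s_k$ with $k\ge k_0$, there is then a prime
$$p_w=1+g\sum_{i=1}^kc_iq^{k-i}\in(q^k,gq^k),\qquad0\le c_i<q,\quad c_i\equiv s_i\pmod g.\tag{6}$$
We take the least such prime. All $c_i$ are nonzero, so $p_w$ determines $w$.

### 3.1. Recording frequencies

A *run* on a word starts from $(y,z)=(1,0)$ and makes one step for each letter $s$. A step consists of three operations.

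1. The controller may perform a *closing* $(y,z)\mapsto(y+gz,0)$.
2. The controller replaces $z$ by $qz+dy$. It declares the step either *honest*, in which case $d\in\{0,g,2g,\dots,q-g\}$, or *forged*, in which case $d\in\{-m,\dots,q-1\}$.
3. The disturbance replaces $z$ by $z+sy$.

The closings divide the run into $r$ *blocks*, of which only the first can be empty. The *value* of a block with steps $(d_1,s_1),\dots,(d_j,s_j)$ is
$$1+g\sum_{i=1}^j(d_i+s_i)q^{j-i}.$$
The *output* of the run is the final value of $Y=y+gz$. It equals the product of the values of the blocks, so $Y\equiv1\pmod g$. We denote the number of forged steps by $f$. Whatever the letters, a block of $j$ forged steps can be given any value in $[1,gq^j)$ that is congruent to $1$ modulo $g$.

A *profile* is a rational probability vector $\pi=(\pi_w)$ on $\Sigma^k$, where $k\ge k_0$. A positive integer $t$ is *admissible* for $\pi$ if $t/k^3$ and all $t\pi_w$ are integers. For such $\pi$ and $t$ put
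$$h=\frac t{k^3},\qquad U=\prod_wp_w^{t\pi_w},\qquad\bar\varphi=\sum_w\pi_w\varphi(w).$$
Given a word of length at least $kt$, cut its first $kt$ letters into $t$ words of length $k$, and let $t_w$ of them equal $w$. The word *fits* $(\pi,t)$ if $\sum_w|t_w-t\pi_w|\le2h$.

**Lemma 6.** (i) *On every word of length $kt$ that fits $(\pi,t)$ there is a run with $r=t$, $f=kh$ and $Y=U$.*

(ii) *Suppose that a run on a word $w'$ has $f\le2kh$, and that either $(r,Y)=(t,U)$, or $(r,Y)=(t+1,UP)$ with $P$ prime. Then*
$$|w'|\ge k(t-5kh),\qquad\varphi(w')\le t(\bar\varphi+5).$$

*Proof.* (i) Use the $t$ words of length $k$ as blocks. Since $\sum_w\min\{t_w,t\pi_w\}\ge t-h$, we can select $t-h$ of them so that each $w$ is selected at most $t\pi_w$ times. On a selected word $w$, the honest steps $d_i=c_i-s_i$ produce the value $p_w$. On the other $h$ blocks, forge the missing prime factors of $U$.

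(ii) Call a block *clean* if it is nonempty and has no forged step. The value of a clean block exceeds $1$. Let $r_1$ clean blocks have prime values and $r_2$ have composite values. Then $r_1+r_2\ge r-f-1$. Also $r_1+2r_2\le r$, because $Y$ has exactly $r$ prime factors counted with multiplicity. Hence $r_1\ge r-2f-2$.

In the second case, discard one of these blocks with value $P$, if there is one. In both cases we are left with at least $t-2f-2\ge t-5kh$ clean blocks with prime values whose product divides $U$.

In a clean block, the digits $d_i+s_i$ lie between $1$ and $q-1$ and are congruent to $s_i$ modulo $g$. By (6), a clean block of value $p_w$ therefore spells the word $w$. This proves the bound on $|w'|$.

The words so obtained form all but at most $5kh$ members of the multiset containing each $w$ exactly $t\pi_w$ times. Subadditivity and (4) give
$$\varphi(w')\le t\bar\varphi+5kh\cdot k^2=t(\bar\varphi+5).\qquad∎$$

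### 3.2. Restarting the system

Let $\mathscr A$ and $\mathscr C$ be finite sets of square matrices of the same order, $v$ a column and $\lambda$ a row. Put
$$\mathscr B=\mathscr C\cup\{Cv\lambda:\ C\in\mathscr C\}.\tag{7}$$
A *round* on a word $s_1\dots s_n$, $n\ge0$, is a choice of $C_1,\dots,C_n\in\mathscr C$. Its *state* is the vector $v'=A(s_n)C_n\cdots A(s_1)C_1v$, and its *cost* is $|\lambda v'|$.

**Lemma 7.** *The pair $(\mathscr A,\mathscr B)$ has $\Lambda=\Lambda_\varphi$ if the following conditions hold.*

(a) *Every round on a word $w$ has a state of norm at least $1$ and costs at least $e^{\varphi(w)}$.*

(b) *For each profile $\pi$ there are arbitrarily large admissible $t$, and $n\in\{kt,\,k(t+h)\}$, such that every word of length $n$ that fits $(\pi,t)$ has a round of cost at most $e^{t(\bar\varphi+6)}$.*

*Proof.* Let $\Pi$ be a product (1) along a word $w$. Cut $w$ before each position where a matrix $Cv\lambda$ is used. This gives a sequence of rounds, the first possibly empty. Up to sign, $\Pi v$ is the state of the last round multiplied by the costs of the others. By (a), subadditivity and $\varphi\le0$, we have $\|\Pi\|\,\|v\|\ge e^{\varphi(w)}$. Thus $\Lambda\ge\Lambda_\varphi$.

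It suffices to prove the reverse inequality for ergodic $\nu$. Fix $k\ge k_0$. The measure $\nu$ is an average of finitely many $\sigma^k$-ergodic measures. Choose one of them, $\nu'$, for which $\sum_{|w|=k}\nu'[w]\varphi(w)$ is least. Then choose a profile $\pi$ with
$$\sum_w|\pi_w-\nu'[w]|<k^{-3},\qquad\bar\varphi\le\sum_{|w|=k}\nu[w]\varphi(w)+1.\tag{8}$$

Take $t$ and $n$ from (b). There is a constant $\varkappa$ such that every round of any length $l\ge1$ costs at most $e^{\varkappa l}$. For $|w|=n$, put $\chi(w)=t(\bar\varphi+6)$ if $w$ fits $(\pi,t)$, and $\chi(w)=\varkappa n$ otherwise. Starting a new round every $n$ steps gives
$$\psi(w_1\cdots w_j)\le\sum_{i<j}\chi(w_i)+O(1),\qquad|w_i|=n,$$
with an error independent of $j$.

Since $\nu'\ll\nu$, the left side divided by $j$ tends $\nu'$-almost surely to $n\Lambda(\nu)$. The measure $\nu'$ is $\sigma^n$-invariant. Applying Birkhoff's theorem to the right side and integrating, we obtain
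$$\Lambda(\nu)\le\frac1n\sum_{|w|=n}\nu'[w]\chi(w).$$
By (8) and the ergodicity of $\nu'$ under $\sigma^k$, the $\nu'$-probability of fitting $(\pi,t)$ tends to $1$ as $t\to\infty$. Since $\bar\varphi\le0$, it follows that
$$\Lambda(\nu)\le\frac{\bar\varphi}{k(1+k^{-3})}+\frac6k.$$
Letting $k\to\infty$ and using (8), we get $\Lambda(\nu)\le\Lambda_\varphi(\nu)$. ∎

### 3.3. Choice of the parameter

For a profile $\pi$ and an admissible $t$, put
$$\delta=\gamma^{-k(t-5kh)}e^{t(\bar\varphi+5)}.$$
Since $5kh\le t/2$, we have
$$\delta\le\gamma^{-kt/2}e^{5t}\le q^{-2Lkt}.\tag{9}$$

**Lemma 8.** *There are $\theta\in[1,2]$ and a sequence of reduced fractions $R/Q$, called distinguished, with the following properties. Each is attached to a profile $\pi$ and an admissible $t$, every profile occurs with arbitrarily large $t$, and:*

(i) *$R=UP$, where $P<gq^{kh}$ is a prime congruent to $1$ modulo $g$, and $Q=2^\alpha3^{2kh}5^{t+1}\le q^{2kt}$, where $\alpha\ge0$ is an integer;*

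(ii) *$\delta\le Q\theta-R\le2\delta$;*

(iii) *every reduced fraction $y/x$ with $x\ge5$ that is not distinguished satisfies $|\theta-y/x|\ge x^{-L}$.*

*Proof.* All fractions below are reduced and have denominator at least $5$. Call $\xi$ *regular outside* a finite set $E$ of fractions if $|\xi-y/x|>x^{-L}$ for all $y/x\notin E$, and $|\xi-y/x|\ge x^{-3}$ whenever $x$ exceeds some $x_0(\xi)$. The number $\sqrt2$ is regular outside the empty set, since $|\sqrt2-y/x|\ge1/(4x^2)$.

Suppose that an open interval $I\subset(1,2)$ contains a point $\xi$ regular outside $E$, and fix a profile $\pi$. We claim that for every large admissible $t$ there is a fraction $\rho=R/Q$ satisfying (i) such that
$$J=(\rho+\eta,\ \rho+2\eta),\qquad\eta=\delta/Q,$$
has closure in $I$ and contains a point regular outside $E\cup\{\rho\}$.

Put $Z=q^{kh}$. Since $\xi\,3^{2kh}5^{t+1}<q^{kt}<U$, we can choose $\alpha\ge0$ so that $\xi Q/U\in[Z,2Z)$. Then
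$$Q\le2UZ\le2g^tq^{kt+kh}\le q^{2kt}.$$
The integer part of $\xi Q/U$ has $bkh+1$ digits in base $g$. By Theorem A, there is a prime $P\equiv1\pmod g$ with the same number of digits and the same first $kh$ digits. Thus $P<gZ$ and $|P-\xi Q/U|\le gZ^{1-1/b}$.

The fraction $\rho=UP/Q$ is reduced, because $UP\equiv1\pmod{30}$, and it satisfies $|\rho-\xi|\le2gZ^{-1/b}$. By (9), $\eta\le\min\{Q^{-L},Z^{-1}\}$. Hence all points of $J$ lie within $3gZ^{-1/b}$ of $\xi$. For large $t$, both $\rho$ and the closure of $J$ lie in $I$.

Call $y/x\notin E\cup\{\rho\}$ *dangerous* if its distance from $J$ is at most $x^{-L}$. Such a fraction has $0<y<3x$. We consider three ranges of $x$, always for large $t$.

*Range $x\le Z^{1/(4b)}$.* The finitely many candidates with $x\le x_0(\xi)$ are not dangerous, since $J$ shrinks to $\xi$ and the inequalities at $\xi$ are strict. For the others, the distance from $J$ is at least
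$$x^{-3}-3gZ^{-1/b}\ge\tfrac12x^{-3}>x^{-L}.$$
So this range contains no dangerous fraction.

*Range $Z^{1/(4b)}<x\le Q$.* Apply Theorem B with
$$\mathscr S=\{2,3,5\}\cup\{p_w:|w|=k\},\qquad\varepsilon=\frac1{8k^3},\qquad n_1=Rx,\qquad n_2=Qy.$$
The set $\mathscr S$ and the number $\varepsilon$ do not depend on $t$. We have $[n_1][n_2]\le3Px^2$ and $Qx\le\max\{n_1,n_2\}\le3Q^2$. Also $Q\le Z^{2k^3}$, so $Q^{2\varepsilon}\le Z^{1/2}$. Therefore, with $c'>0$ independent of $t$,
$$\Bigl|\rho-\frac yx\Bigr|\ge\frac{c\,(3Q^2)^{-\varepsilon}}{3Px^2}\ge\frac{c'}{Z^{3/2}x^2}\ge\frac1{Z^2x^2}\ge x^{-8b-2}\ge5x^{-L}.$$
Since $2\eta\le2x^{-L}$, this range contains no dangerous fraction either.

*Range $x>Q$.* A dangerous fraction satisfies
$$x^{-2}\le(Qx)^{-1}\le|\rho-y/x|\le2\eta+x^{-L},$$
whence $x\ge(4\eta)^{-1/2}$.

The closed $x^{-L}$-neighborhoods of all dangerous fractions thus have total length at most
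$$\sum_{x\ge(4\eta)^{-1/2}}6x^{1-L}=O(\eta^{L/2-1})=o(\eta).$$
They leave a subset of $J$ of positive measure uncovered. By the Borel–Cantelli lemma, almost every real number satisfies the second condition of regularity. This proves the claim.

Now list the profiles so that each appears infinitely often. Starting from $I=(1,2)$, $\xi=\sqrt2$ and $E=\varnothing$, apply the claim repeatedly with increasing $t$, each time replacing $I$ by $J$ and $E$ by $E\cup\{\rho\}$. The nested intervals shrink to a point $\theta$ satisfying (ii). The chosen regular points converge to $\theta$, which gives (iii). ∎

### 3.4. Proof of Theorem 3

Necessity was noted after (2). For sufficiency, observe that $F$ is bounded above and that multiplying $\mathscr B$ by a positive scalar adds its logarithm to $\Lambda$. We may therefore assume $F<0$. Take $\varphi$ from Lemma 5 and $\theta$ from Lemma 8.

Let $A(s)$ be given by (3), and put
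$$W=\begin{pmatrix}a&0&0\\0&1&0\\0&d&q\end{pmatrix},\qquad T=\begin{pmatrix}5&0&0\\0&1&g\\0&0&0\end{pmatrix},\qquad v=\begin{pmatrix}5\\1\\0\end{pmatrix},\qquad\lambda=(\theta,-1,-g).$$
Here either $a=2^i$ and $d$ is allowed in an honest step, or $a=3\cdot2^i$ and $d$ is allowed in a forged step. In both cases $0\le i\le\lceil2\log_2q\rceil$. Let $\mathscr C$ consist of all matrices $\gamma W$ and $\gamma WT$, and define $\mathscr B_\theta$ by (7).

Apart from the factor $\gamma^n$, the last two coordinates in a round of length $n$ perform a run, with $T$ as the closing. The first coordinate of the state is $\gamma^nX$, where
$$X=2^{i_1+\dots+i_n}\,3^f\,5^r.$$
The cost of the round is $\gamma^n|\theta X-Y|$. We verify the conditions of Lemma 7.

(a) Every state has norm at least $5$, and the empty round costs $5\theta-1>1$. Consider a round on a word $w$ of length $n\ge1$. Then $5\le X\le5(30q^2)^n\le q^{3n}$, and $Y/X$ is reduced because $Y\equiv1\pmod{30}$.

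If $Y/X$ is not distinguished, the cost is at least $\gamma^nX^{1-L}\ge1\ge e^{\varphi(w)}$.

If it is distinguished, then $X=Q$ and $Y=UP$. Comparing the powers of $3$ and $5$ gives $f=2kh$ and $r=t+1$. By Lemma 6(ii), the cost is at least
$$\gamma^{k(t-5kh)}\delta=e^{t(\bar\varphi+5)}\ge e^{\varphi(w)}.$$

(b) Let $R/Q$ be attached to $(\pi,t)$, and let a word of length $n=k(t+h)$ fit $(\pi,t)$. Use the run of Lemma 6(i) on the first $kt$ letters, and forge one more block, of value $P$, on the remaining $kh$ letters. Since $2^\alpha\le q^{2kt}$, the exponents $i_1,\dots,i_n$ can be chosen with sum $\alpha$. Then $(X,Y)=(Q,R)$. As $k\ge12\log\gamma$, the cost is at most
$$2\gamma^n\delta=2\gamma^{kh+5k^2h}e^{t(\bar\varphi+5)}\le2\gamma^{6t/k}e^{t(\bar\varphi+5)}\le e^{t(\bar\varphi+6)}.$$

Lemma 7 now gives $\Lambda=\Lambda_\varphi=F$. ∎

## 4. Rational Matrices

The parameter $\theta$ stores infinitely much information, so one might expect rational matrices to behave far more regularly. For finite-valued exponents, however, the only new restriction is one of computability.

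**Definition 9.** An affine upper semicontinuous function $F$ on $\mathscr P$ is *upper semicomputable* if the set $\mathscr U(F)$ is recursively enumerable.

**Theorem 10.** *A function $F:\mathscr P\to\mathbb R$ is the stabilization exponent of a pair of finite sets of rational matrices if and only if it is affine, upper semicontinuous and upper semicomputable. The matrices can be taken square.*

The role of $\theta$ passes to a Diophantine equation, by means of the following result [17]. Encoding such equations in matrix products is a known technique; see, for example, [18].

**Theorem C** (Davis–Putnam–Robinson–Matiyasevich). *For every recursively enumerable set $\mathscr R$ of quadruples of nonnegative integers there is an integer polynomial $G(\zeta_1,\dots,\zeta_l)$ such that $(\zeta_1,\dots,\zeta_4)\in\mathscr R$ if and only if $G=0$ for some nonnegative integers $\zeta_5,\dots,\zeta_l$.*

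*Proof of Theorem 10. Necessity.* Suppose that $F=\Lambda$ for a rational pair. Since $F$ is finite at the uniform Bernoulli measure, all values $\psi(w)$ are finite, and they are uniformly computable. Put $\psi_n(s)=\psi(s_1\dots s_n)/n$. The continuous functions $\nu\mapsto\int\psi_n\,d\nu$ dominate $F$ and decrease to it along $n=2^j$. By compactness, $u\in\mathscr U(F)$ if and only if $\psi_n\prec u$ for some $n$. By (5), this condition is recursively enumerable.

*Sufficiency.* Choose a positive integer $\varkappa$ with $F<\log\varkappa$. A function $u$ belongs to $\mathscr U(F-\log\varkappa)$ exactly when $u+a\in\mathscr U(F)$ for some rational $a<\log\varkappa$. So $F-\log\varkappa$ is upper semicomputable, and by scaling we may assume $F<0$.

The function $F$ is bounded below, since $F(\nu_i)<-4^i$ for all $i\ge1$ would force $F(\sum_i2^{-i}\nu_i)=-\infty$. Let $F\ge-K$ with $K$ an integer. Take $\varphi$ from the computable case of Lemma 5 and replace it by $\max\{\varphi(w),-K|w|\}$. This preserves all the conclusions of that lemma.

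Let $\mathscr R$ consist of the quadruples $(U,t,kh,j)$ arising from a profile $\pi$, an admissible $t$ and an integer $j\ge0$ such that
$$j=0\quad\text{or}\quad2^{-j}>e^{t(\bar\varphi+5)}.\tag{10}$$
The primes $p_w$ are computable and $\bar\varphi$ can be approximated from above, so $\mathscr R$ is recursively enumerable. Let $G$ be given by Theorem C.

We use four groups of variables. At each step the controller acts on them independently.

1. The variables $y,z$ perform a run. The variables $r$ and $f$, initially $1$ and $0$, count its blocks and forged steps.

2. The variables $(y',z',V,\hat V,V_+,\hat V_+,\ell)$ start from $(1,0,0,0,0,0,1)$. The controller may first replace them by
$$(z',\,0,\,0,\,0,\,V_++V,\,\hat V_++\hat V,\,\ell+1).$$
It then chooses a digit $0\le d'<q^2$ and applies
$$(z',V,\hat V)\mapsto(q^2z'+d'y',\ \ q^2V+d',\ \ q^4\hat V+2q^2d'V+d'^2).$$
In this way it writes integers $V_1,\dots,V_\ell$ in base $q^2$, an empty string being read as $0$. At all times
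$$z'=\prod_iV_i,\qquad V_++V=\sum_iV_i,\qquad\hat V_++\hat V=\sum_iV_i^2.$$

3. The pair $(j,\omega)$ starts from $(0,1)$ and is replaced by $(j+i,2^{-i}\omega)$ for a chosen integer $0\le i\le2K$. Thus $\omega=2^{-j}$.

4. Each of $\zeta_1,\dots,\zeta_l$ starts from $0$ and is increased by $0$ or $1$.

Put
$$\Delta=G(\zeta)^2+\sum_{i=1}^\ell(V_i-\zeta_1)^2+(y+gz-z')^2+(r-\ell\zeta_2)^2+(f-\ell\zeta_3)^2+(j-\ell\zeta_4)^2.$$
The sum over $i$ equals $\hat V_++\hat V-2\zeta_1(V_++V)+\ell\zeta_1^2$. Hence $\Delta$ is a fixed polynomial in the variables, and its value is always a nonnegative integer.

Each of the finitely many moves of the controller, and each disturbance $z\mapsto z+sy$, is an affine map with rational coefficients. It therefore acts by a rational matrix on the column of all monomials of degree at most $\deg\Delta$. These matrices form $\mathscr C$ and $\mathscr A$. Let $v$ be the initial column of monomials, let $\lambda$ be the row representing $\Delta+\omega$, and define $\mathscr B$ by (7). We again verify the conditions of Lemma 7.

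(a) Every state has a coordinate equal to $1$. If a round on $w$ ends with $\Delta\ne0$, it costs at least $1$. If it ends with $\Delta=0$, then $(\zeta_1,\zeta_2,\zeta_3)=(U,t,kh)$ for some $(\pi,t)$ such that $\zeta_4$ satisfies (10), and
$$Y=U^\ell,\qquad r=\ell t,\qquad f=\ell kh.$$
Lemma 6(ii), applied with the admissible number $\ell t$, gives $\varphi(w)\le\ell t(\bar\varphi+5)$. Together with (10) and $\varphi\le0$, this shows that the cost $2^{-\ell\zeta_4}$ is at least $e^{\varphi(w)}$.

(b) Fix $\pi$ and an admissible $t$, and let $j_0$ be the largest integer satisfying (10). Then
$$j_0\le2Kkt,\qquad2^{-j_0}\le2e^{t(\bar\varphi+5)}\le e^{t(\bar\varphi+6)}.$$
Fix a nonnegative integer zero $\zeta$ of $G$ beginning with $(U,t,kh,j_0)$. Let $\ell$ be so large that $k\ell t\ge\max_i\zeta_i$.

On a word of length $k\ell t$ that fits $(\pi,\ell t)$, use the run of Lemma 6(i) in the first group. In the second, write the number $U<q^{2kt}$ exactly $\ell$ times, with $kt$ digits each time. In the third and fourth, reach the values $j=\ell j_0$ and $\zeta$. Then $\Delta=0$, and the cost is $2^{-\ell j_0}\le e^{\ell t(\bar\varphi+6)}$.

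By Lemma 7, $\Lambda=F$. ∎

**Corollary 11.** *There is a pair of finite sets of rational matrices whose stabilization exponent equals the Kolmogorov–Sinai entropy $H(\nu)$ for every $\nu\in\mathscr P$.*

*Proof.* Entropy on the full shift is finite, affine and upper semicontinuous. By the variational principle, $u\in\mathscr U(H)$ if and only if the topological pressure of $-u$ is negative. This holds exactly when
$$\sum_{|w|=n}\exp\Bigl(-\min_{[w]}S_nu\Bigr)<1$$
for some $n$, where the minimum is over the cylinder of $w$. This condition is recursively enumerable. ∎

Divide the controls of this pair by a rational number $a\in(1,m)$. The resulting system can almost surely be stabilized against every ergodic disturbance of entropy below $\log a$, and against none of entropy above $\log a$.

## 5. Remarks and Open Questions

**Remark 12.** By Corollaries 4 and 11, the hypothesis of the theorem on path-dependent stabilizability in [1] cannot be checked on periodic disturbances alone. This remains so even if a common exponential rate is required and the matrices are rational. The controls used against a periodic disturbance may have a much longer period. Our results therefore do not settle the version of the Berger–Wang problem posed in [2], where the two periods coincide.

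**Remark 13.** Positivity excludes the discontinuities found above. If all matrices $AB$ have positive entries, the ratios of the entries of any product (1) are uniformly bounded. Then $\psi(ww')\ge\psi(w)+\psi(w')-\mathrm{const}$, so the limit in (2) is uniform in $\nu$ and $\Lambda$ is continuous.

For $N=1$ the exponent depends only on the frequencies of single letters. This leaves one dimension undecided.

**Question 14.** Is every affine upper semicontinuous function a stabilization exponent with $N=2$?

Both of our constructions use singular matrices, to multiply the primes and to restart the system.

**Question 15.** Which stabilization exponents occur when all matrices in $\mathscr A$ and $\mathscr B$ are invertible? Is the entropy among them?
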